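# Can a Cascade Network Be Learned from One Bit per Experiment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks are easier to perturb than to observe. In the value injection model, a learner activates some nodes of an unknown independent cascade network, suppresses others, and watches a single output node. Angluin, Aspnes and Reyzin showed how to learn the network when each query returns the *exact* probability that the output fires. Their method breaks down when a query returns only one sampled bit, and they left that case unresolved.

We prove that every network on $n$ nodes, with arbitrary cycles, degrees and edge probabilities, can be learned from $\tilde O(\mathrm{poly}(n)/\varepsilon^2)$ one-bit queries. The learned network predicts all $3^n$ experiments to within $\varepsilon$. The algorithm combines optimism with likelihood fitting. It works because every cascade network satisfies an analogue of the *weakly revealing* condition from partially observable reinforcement learning. For any given distribution of experiments, the algorithm runs in polynomial time. We also prove a lower bound of $\Omega(n^3/\varepsilon^2)$ and match it, for small $\varepsilon$, on nondegenerate networks.

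## 1 Introduction

Contagions in social networks, signals in regulatory networks and failures in infrastructure spread along edges that are rarely observed. An experimenter can often seed or block individual nodes, yet measure only one downstream outcome. *Value injection queries* (Angluin et al., 2009a) formalize this situation: the learner fixes the values of any set of nodes and observes the output alone.

Angluin, Aspnes and Reyzin (2010) studied these queries for the independent cascade model of Kempe et al. (2003). They proved that $\Theta(n^2)$ queries are necessary and sufficient if each query returns an exact probability. A real experiment returns one sample. Averaging repeated samples does not rescue their algorithm, because it measures influence along single paths. In a deep network, every path may transmit with exponentially small probability although some path almost always transmits. They pointed out this limitation of path-based methods. The obvious alternative is to repeat each of the $3^n$ experiments, and to our knowledge no subexponential bound was known for general networks. This raises the following question.

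> **Can every independent cascade network be learned from polynomially many one-bit experiments?**

We show that the answer is yes.

- With $\tilde O(n^{15}/\varepsilon^2)$ queries, our algorithm outputs a network that is $\varepsilon$-accurate on every experiment (Theorem 4 and Corollary 5). It makes no assumption on the graph or the edge probabilities.
- It runs in polynomial time if accuracy is required on most experiments from an arbitrary distribution (Corollary 6).
- A variant is accurate on all experiments in polynomial time if each active node has an inverse-polynomial chance of transmitting to nobody (Theorem 8).
- Every learner needs $\Omega(n^3/\varepsilon^2)$ queries for small $\varepsilon$ (Theorem 7). This is the correct leading term when every edge can affect the output (Theorem 9).

Two limitations remain. Our general upper and lower bounds differ in the exponent of $n$. Also, accuracy on all experiments in a general network uses a planning step that we implement only by exhaustive search or with an NP oracle. That step makes no queries.

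### 1.1 Overview of techniques

Our plan comes from the analysis of weakly revealing POMDPs by Liu, Chung, Szepesvári and Jin (2022). They telescope the error of an optimistic model into one-step errors. A singular-value condition lets them control these errors through the likelihood of short tests appended to the optimistic policy, and a pigeonhole argument finishes the proof. Their theorems do not apply here, since a cascade has exponentially many states and emits nothing until it ends. Three ideas make the plan work.

- **Telescoping with a simulated prefix.** The learner can simulate the start of a cascade in its own model and inject the result into the real network. The model's error then splits into one term per node. The hidden state in each term is the random set of nodes that can reach the output.

- **A revealing condition that always holds.** Suppressing one more node removes a subtree of the *dominator tree* from that set. Subtree sums can be inverted with small coefficients. This proves the singular-value bound that has to be assumed for POMDPs.

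- **Likelihood with hidden covariates.** The outgoing edges of a node are the parameters of a regression whose covariate is the hidden set. We never see this covariate, but four queries give an unbiased gradient of a convex likelihood loss. We keep the loss well conditioned by suppressing the nodes whose parameters are too uncertain.

### 1.2 Related works

**Value injection queries.** The model was introduced for deterministic circuits by Angluin et al. (2009a). The closest work is Angluin et al. (2010), discussed above. For sampled answers, Angluin et al. (2009b) learn acyclic Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time. This covers cascade networks with those three restrictions. Our query bound removes all three. The idea of testing a node by comparing its own behavior with injected values comes from this line of work.

**Learning from observed cascades.** Myers and Leskovec (2010) and Netrapalli and Sanghavi (2012) infer networks from infection times, and we borrow their logarithmic parameterization. Amin et al. (2014) and Narasimhan et al. (2015) also consider observing only the seeds and the final infected set. The latter give PAC guarantees under a fixed distribution of seeds. These works observe every node, whereas we observe one.

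**Optimistic exploration.** Optimistic edge estimates are standard in online influence maximization, with feedback from edges (Wang and Chen, 2017; Wen et al., 2017) or from nodes (Zhang et al., 2022). There, running an uncertain experiment directly yields data on the edges responsible for the uncertainty. With one output bit, separate probes must be designed for those edges.

**Reachability and dominators.** Reverse reachable sets were used for influence maximization by Borgs et al. (2014). Dominator trees are classical (Lengauer and Tarjan, 1979), and Xie et al. (2023) use them to evaluate node blocking in a known network. We use them to bound the conditioning of an estimation problem.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ nodes containing an output node $o$. An *edge* is an ordered pair $(u,v)$ with $u\ne o$ and $v\ne u$. A *network* $s$ assigns to each edge a *miss probability* $s_{uv}\in[0,1]$. Each edge is *live* independently with probability $1-s_{uv}$, so an absent edge has $s_{uv}=1$. The true network is $s^\star$.

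An *experiment* $e=(A,F)$ is a pair of disjoint subsets of $V$. Nodes in $A$ are activated, nodes in $F$ are free, and all others are suppressed. The output *fires* if there is a live path, possibly of length zero, from $A$ to $o$ inside $A\cup F$.

Let $g_s(e)$ be the probability that the output does **not** fire. It is affine and nondecreasing in each $s_{uv}$. A *query* at $e$ returns an independent bit with mean $g_{s^\star}(e)$. The *importance* of an edge is
$$I_{uv}=\max_e \frac{\partial g_s(e)}{\partial s_{uv}}\Big|_{s=s^\star}.$$

**Learning objective.** A network $q$ is *$\varepsilon$-accurate* if $|g_q(e)-g_{s^\star}(e)|\le\varepsilon$ for every experiment $e$. We want to find one with probability at least $1-\delta$. For any family of allowed interventions, an optimal choice for $q$ is then $2\varepsilon$-optimal for $s^\star$.

**Notation.** For a vector $z$ indexed by nodes, write
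$$z(R)=\sum_{w\in R}z_w,\qquad z[R]=\prod_{w\in R}z_w.$$
The vector $s_u$ is the row $(s_{uv})_v$. For $t\in[0,1]^F$, the notation $N\sim t$ means that $N\subseteq F$ contains each $w$ independently with probability $1-t_w$. Thus $\Pr(N\cap R=\emptyset)=t[R]$ for $R\subseteq F$. We write $F\setminus w$ for $F\setminus\{w\}$. The symbol $\tilde O$ hides logarithmic factors, and running times count real arithmetic operations.

## 3 Cascade Networks Are Weakly Revealing

This section identifies the hidden state, describes the obstacles to learning, and states the revealing inequality. The proofs are in Appendix A.

### 3.1 The hidden state

For $F\subseteq V$, let $R_F$ be the random set of nodes in $F$ that have a live path to $o$ inside $F$. If $o\notin F$, then $R_F=\emptyset$. Unless a subscript indicates otherwise, the live edges are drawn from $s^\star$, independently of the learner's randomness.

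**Lemma 1.** *For every network $s$, every $N\subseteq F\subseteq V$ and every $A\subseteq V\setminus(F\cup\{o\})$,*
$$g_s(A\cup N,F\setminus N)=\mathbb E_s\Big[\mathbf 1\{N\cap R_F=\emptyset\}\prod_{a\in A}s_a[R_F]\Big].$$

Write $Q(B;F)$ for the answer to a query at $(B,F\setminus B)$. Let $u\notin F\cup\{o\}$, $w\in F$ and $N\sim t$. Lemma 1 gives
$$\mathbb E\big[Q(\{u\};F)-Q(\{u,w\};F)\big]=\mathbb E\big[\mathbf 1\{w\in R_F\}\,s^\star_u[R_F]\big],\tag{1}$$
$$\mathbb E\big[Q(N;F)-Q(N\cup\{w\};F)\big]=\mathbb E\big[\mathbf 1\{w\in R_F\}\,t[R_F]\big].\tag{2}$$
Each right-hand side therefore has an unbiased estimate in $[-1,1]$ that costs two queries. For $w\notin F$ both right-hand sides vanish, and we use the estimate $0$.

### 3.2 Hard instances

The first obstacle is that an edge may be visible in only one experiment, so the learner must explore adaptively.

**Proposition 2.** *Let $n=2L+3$ and $\varepsilon<1/2$. A learner that fixes its queries in advance needs at least $2^L/3$ of them to be $\varepsilon$-accurate with probability $2/3$ on every network.*

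The second obstacle is isolating an edge. We would like to use the identity
$$s^\star_{uv}=\frac{\mathbb E[\mathbf 1\{v\in R_F\}\,s_u^\star[R_F]]}{\mathbb E[\mathbf 1\{v\in R_F\}\,s_u^\star[R_F\setminus v]]}.$$
Equation (1) measures the numerator. In an acyclic network one can suppress everything upstream of $v$, and then the denominator is measurable too. With cycles, the nodes that carry the signal from $v$ to the output may also be upstream of $v$. Substituting earlier estimates into the denominator can then multiply the error at every stage.

### 3.3 The revealing inequality

We overcome the second obstacle by suppressing one random node. Let $W$ be the empty set with probability $1/2$, and a uniformly random singleton in $V$ otherwise.

**Lemma 3 (Revealing inequality).** *Fix any set of live edges and any $G\subseteq V$. For all $h\in\mathbb R^G$ and $v\in R_G$,*
$$h_v^2\le 4n^2\,\mathbb E_W\big[h(R_{G\setminus W})^2\big].$$

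In particular, consider the matrix whose columns are indexed by $R_G$ and whose $n+1$ rows are the indicators of the sets $R_{G\setminus W}$. Its smallest singular value is at least $(2n^3)^{-1/2}$. It plays the role of the emission matrix in Liu et al. (2022), and the bound holds for every graph.

## 4 Main Results

### 4.1 General networks

**Algorithm description.** The confidence set is a box, with one interval $[\underline s_{uv},\overline s_{uv}]$ of positive length for each edge. Define the *width*, the *relative width* and the *gap* by
$$\omega_{uv}=\overline s_{uv}-\underline s_{uv},\qquad \rho_{uv}=\frac{\omega_{uv}}{\overline s_{uv}},\qquad \mathrm{gap}(e)=g_{\overline s}(e)-g_{\underline s}(e).$$
By monotonicity, any two networks in the box differ on $e$ by at most $\mathrm{gap}(e)$. A *planner* is any rule that either returns an experiment with gap at least $\varepsilon/2$ or declines.

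The algorithm turns the planner's experiment into probes by simulating it in a network $q$. Start from $(A,F)=e$. While $A\ne\emptyset$ and $o\notin A$, do the following:

1. Take the first node $u\in A$ in a fixed order, and record $F^u=F$.
2. Draw $N\subseteq F$ with $N\sim q_u$.
3. Replace $(A,F)$ by $((A\setminus u)\cup N,\,F\setminus N)$.

Each node is processed at most once. Put $F^u=\emptyset$ if $u$ is never processed, and let $\nu_u^{q,e}$ be the law of $F^u$. Sampling from this law needs no queries.

To probe the edge $(u,v)$, we keep free only nodes in
$$S_{uv}=\{v\}\cup\Big\{w\ne u:\ \rho_{uw}\le\min\big(\rho_{uv},\tfrac1{16n}\big)\Big\}.$$
For a law $\nu$ on subsets of $V\setminus u$, draw $F\sim\nu$, put $G=F\cap S_{uv}$, and define
$$J_{uv}(\nu)=\mathbb E\big[\mathbf 1\{v\in R_G\}\,\overline s_u[R_G\setminus v]\big]\in[0,1].$$
We can estimate this quantity by (2), taking $t_v=1$ and $t_w=\overline s_{uw}$ for $w\ne v$. We call $\omega_{uv}J_{uv}(\nu)$ the *score* of the probe.

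The subroutine $\mathrm{Refine}(u,v,\nu)$ estimates $s^\star_{uv}$. If $\rho_{uv}>1/2$, it uses the ratio in Section 3.2 with $J_{uv}(\nu)$ as the denominator. Otherwise it runs stochastic gradient descent on
$$\Phi(x)=\mathbb E\big[\exp(-x(R'))+s_u^\star[R']\,x(R')\big],\qquad R'=R_{G\setminus W},\tag{3}$$
and returns $\exp(-x_v)$. This is the expected Poisson negative log-likelihood of the indicator that $u$ has no live edge into $R'$. Appendix B.2 specifies the subroutine fully.

> **Algorithm 1: Optimistic Likelihood Refinement**
>
> Set $\gamma=\varepsilon/(192n^3)$ and $K=\lceil n^2\log_2(2/\gamma)\rceil$. Initialize every interval to $[0,1]$. Repeat at most $K$ times:
>
> 1. Ask the planner for an experiment $e$. If it declines, stop.
> 2. For each corner $q\in\{\underline s,\overline s\}$ and each edge $(u,v)$, estimate $J_{uv}(\nu_u^{q,e})$ to within $\gamma$.
> 3. Choose $(q,u,v)$ with the largest estimated score, and compute $\hat s=\mathrm{Refine}(u,v,\nu_u^{q,e})$.
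> 4. Replace the interval of $(u,v)$ by a subinterval of half its length that contains all of its points within $\omega_{uv}/4$ of $\hat s$.
>
> Return the box.

**Theoretical guarantees.** The main theorem holds for every planner.

**Theorem 4 (Guarantee for Algorithm 1).** *Let $\varepsilon,\delta\in(0,1)$. For every network and every planner, Algorithm 1 makes*
$$O\Big(\frac{n^{15}}{\varepsilon^2}\log\frac n\varepsilon\,\log\frac{n}{\varepsilon\delta}\Big)$$
*queries and, apart from the planner, runs in polynomial time. With probability at least $1-\delta$, the box always contains $s^\star$ and the algorithm ends because the planner declines.*

**Corollary 5 (Query complexity).** *With the queries of Theorem 4 and probability at least $1-\delta$, one can find a box containing $s^\star$ in which every network is $\varepsilon$-accurate. Its widths satisfy $\omega_{uv}I_{uv}\le\varepsilon$ for every edge.*

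Thus each edge probability is recovered with error inversely proportional to its importance. Other planners give computational guarantees.

**Corollary 6 (Running time).** *Each of the following holds with the same query bound and probability at least $1-2\delta$.*

*(a) Given unlabeled samples from any distribution $\mathcal D$ over experiments, one can find in time $\mathrm{poly}(n,1/\varepsilon,1/\eta,\log(1/\delta))$ a network $q$ with*
$$\Pr_{e\sim\mathcal D}\big(|g_q(e)-g_{s^\star}(e)|>\varepsilon\big)\le\eta.$$

*(b) Given an NP oracle, one can find an $\varepsilon$-accurate network in polynomial time.*

The exponent of $1/\varepsilon$ is optimal. Moreover, sampled answers cost more than $\varepsilon^{-2}$ repetitions of the $\Theta(n^2)$ exact queries.

**Theorem 7 (Necessity of $n^3/\varepsilon^2$ queries).** *Let $n\ge3$ and $\varepsilon\le1/(512\sqrt n)$. A learner that is $\varepsilon$-accurate with probability $2/3$ on every network makes $\Omega(n^3/\varepsilon^2)$ queries in the worst case. This holds even on a known acyclic graph whose edges all have importance $1$.*

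### 4.2 Nondegenerate networks

We give two improvements under additional conditions. The first removes the planner. Suppose that every active node transmits to nobody with probability at least $\alpha$, that is,
$$s_u^\star[V\setminus u]\ge\alpha\quad\text{for all }u\ne o.\tag{4}$$
For example, if every edge is live with probability at most $1/2$ and expected out-degrees are at most $D$, then (4) holds with $\alpha=\exp(-2D)$.

**Algorithm description.** Run Algorithm 1 with $\gamma=\alpha\varepsilon/(192n^3)$ and without step 1. Replace every $\nu_u^{q,e}$ by the point mass at $V\setminus u$. Stop when all estimated scores are below $2\gamma$.

**Theoretical guarantees.**

**Theorem 8 (Learning without a planner).** *Under (4), with probability at least $1-\delta$, every network in the returned box is $\varepsilon$-accurate. The algorithm makes $\tilde O(n^{15}/(\alpha\varepsilon)^2)$ queries and runs in time $\mathrm{poly}(n,1/\alpha,1/\varepsilon,\log(1/\delta))$.*

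The second improvement uses Algorithm 1 as a warm start for linear regression.

**Theorem 9 (Optimal leading term).** *Suppose the learner knows an edge set $E$ and a number $\iota>0$ such that $s^\star_{uv}=1$ outside $E$ and $I_{uv}\ge\iota$ on $E$. Then it can find an $\varepsilon$-accurate network with probability at least $1-\delta$ using*
$$O\Big(\frac{|E|\,(n+\log(1/\delta))}{\varepsilon^2}\Big)+\tilde O\Big(\frac{n^{20}}{\iota^2\varepsilon}\Big)$$
*queries.*

By Theorems 7 and 9, the worst-case query complexity of this class at constant confidence is $\Theta(n^3/\varepsilon^2)$, once $1/\varepsilon$ exceeds a fixed polynomial in $n$ and $1/\iota$.

## 5 Proof Overview

We prove Theorem 4 from two lemmas, whose proofs are in Appendix B.

### 5.1 Step 1: bound the prediction error by the scores

Telescoping along the simulation leaves one error term for each processed node $u$. We charge this term to a single edge $(u,v)$. The edge is chosen so that $v$ still reaches the output after all nodes outside $S_{uv}$ are suppressed.

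**Lemma 10.** *If $q$ and $s^\star$ lie in the box, then for every experiment $e$,*
$$|g_q(e)-g_{s^\star}(e)|\le16n\sum_{(u,v)}\omega_{uv}\,J_{uv}(\nu_u^{q,e}).$$

### 5.2 Step 2: use the likelihood to shrink an interval

Lemma 3 shows that the loss (3) grows quadratically in coordinate $v$, whatever the other coordinates are. By the definition of $S_{uv}$, no other coordinate has a larger range. Together these facts prevent errors from compounding.

**Lemma 11.** *Suppose that $s^\star$ lies in the box and $\omega_{uv}J_{uv}(\nu)\ge\gamma$. With $O(n^7\gamma^{-2}\log(2/\delta'))$ queries, $\mathrm{Refine}(u,v,\nu)$ returns $\hat s$ such that $|\hat s-s^\star_{uv}|\le\omega_{uv}/4$ with probability at least $1-\delta'$.*

### 5.3 Step 3: combine Steps 1 and 2 by the pigeonhole principle

*Proof of Theorem 4.* Put $\delta'=\delta/(3n^2K)$. By (2) and Hoeffding's inequality, each estimate in step 2 succeeds with probability $1-\delta'$ using $O(\gamma^{-2}\log(2/\delta'))$ queries.

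Consider a round that starts with $s^\star$ in the box and in which the planner returns $e$. Since $\mathrm{gap}(e)\ge\varepsilon/2$, one corner $q$ satisfies $|g_q(e)-g_{s^\star}(e)|\ge\varepsilon/4$. By Lemma 10, some score is at least $\varepsilon/(64n^3)=3\gamma$. If the estimates succeed, the chosen probe has score at least $\gamma$. Lemma 11 then shows that $s^\star$ stays in the box, except with probability $\delta'$.

A round contains at most $2n^2$ estimates and one refinement. By induction and a union bound, with probability at least $1-\delta$ the truth always stays in the box and every chosen probe has score at least $\gamma$.

On this event, every refined interval has width at least $\gamma$, because $J_{uv}\le1$. Widths start at $1$ and halve, so each edge is refined at most $\log_2(2/\gamma)$ times. There are $(n-1)^2$ edges. Hence fewer than $K$ rounds are completed, and the algorithm ends because the planner declines.

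The total number of queries is $O(Kn^7\gamma^{-2}\log(2/\delta'))$, which gives the stated bound. Each query requires polynomial computation. ∎

## 6 Conclusion

Every independent cascade network can be learned from polynomially many one-bit experiments. Suppressing a single node supplies a revealing condition with no assumption on the network, and optimism finds the experiments in which to use it. We have not determined the worst-case exponent of $n$ for general networks, which lies between $3$ and $15$ for small $\varepsilon$. It would also be useful to know what can be learned with only one of the two kinds of intervention.

## A Proofs for the Revealing Property

### A.1 Proof of Lemma 1

If $o\notin F$, the output is suppressed and both sides equal $1$. So let $o\in F$.

Suppose the output fires, and consider the last activated node on a live path to $o$. Either this node lies in $N\cap R_F$, or it lies in $A$ and has a live edge into $R_F$. Conversely, each of these events makes the output fire.

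The set $R_F$ depends only on edges inside $F$, so it is independent of the edges leaving $A$. Given $R_F$, the probability that no edge from $A$ into $R_F$ is live equals $\prod_{a\in A}s_a[R_F]$. ∎

### A.2 Proof of Proposition 2

Take nodes $u,z,o$ and $L$ layers of two nodes each. Include always-live edges from $z$ to the first layer, between consecutive layers in the forward direction, and from the last layer to $o$. In each layer choose one *trap* uniformly at random, and add an always-live edge from $u$ to it. Finally, set $s_{uz}$ to $0$ or $1$ by a fair coin. All other edges are absent.

Suppose the outcome of an experiment depends on the coin. Then $u$ is activated, $z$ and $o$ are unsuppressed, and every layer has an unsuppressed node. Any other activated node, or any unsuppressed trap, would make the output fire regardless of the coin. So the experiment activates only $u$ and frees exactly $z$, $o$ and the non-traps. On this experiment $g_s=s_{uz}$.

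A list of $k$ queries fixed in advance contains this experiment with probability at most $k2^{-L}$. If it does not, the answers are independent of the coin. The learner therefore succeeds with probability at most $\frac12+\frac12k2^{-L}$, which forces $k\ge2^L/3$. ∎

### A.3 Proof of Lemma 3

All paths below are live and lie inside $G$. Write $R=R_G$. For $w\in R$, let
$$D_w=R\setminus R_{G\setminus w}.$$
This is the set of nodes of $R$ all of whose paths to $o$ contain $w$. In particular $w\in D_w$. We use two standard facts about dominators.

*(i) If $x\in D_w$ and $x\ne w$, then $D_x\subseteq D_w\setminus w$.* Every path to $o$ through $x$ continues through $w$, so $D_x\subseteq D_w$. A simple path from $x$ to $o$ contains $w$, and its part after $w$ avoids $x$. Hence $w\notin D_x$.

*(ii) If $D_w$ and $D_{w'}$ intersect, they are nested.* Let $w\neq w'$ and let $x$ lie in both sets. A simple path from $x$ to $o$ contains both $w$ and $w'$, say $w$ first. If $w$ had a path to $o$ avoiding $w'$, then so would $x$. Hence $w\in D_{w'}$, and (i) applies.

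By (i), the sets $D_x$ with $x\in D_v\setminus v$ have union $D_v\setminus v$. By (ii), the maximal ones are disjoint. Index the maximal ones by a set $C\subseteq R\setminus v$. Then
$$h_v=h(D_v)-\sum_{c\in C}h(D_c)=(1-|C|)\,h(R_G)-h(R_{G\setminus v})+\sum_{c\in C}h(R_{G\setminus c}).$$
The set $W$ is empty with probability $1/2$ and equals each singleton with probability $1/(2n)$. The Cauchy–Schwarz inequality with these weights gives
$$h_v^2\le\Big(2(1-|C|)^2+2n(1+|C|)\Big)\,\mathbb E_W\big[h(R_{G\setminus W})^2\big].$$
Since $|C|\le n-1$, the first factor is at most $4n^2$. ∎

## B Proofs for General Networks

### B.1 Proof of Lemma 10

**Telescoping.** Consider one step of the simulation in $q$, which processes $u$ and moves from $(A,F)$ to $(A',F')$. For any network $s$, apply Lemma 1 before and after the step and average over $N\sim q_u$. This gives
$$\mathbb E\big[g_s(A',F')\mid A,F\big]-g_s(A,F)=\mathbb E_s\Big[\big(q_u[R_F]-s_u[R_F]\big)\prod_{a\in A\setminus u}s_a[R_F]\Big].\tag{5}$$

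At the final state, either $A=\emptyset$ or $o\in A$. The value of $g_s$ there is $1$ or $0$ respectively, for every $s$. Taking $s=q$ in (5) shows that this final value has expectation $g_q(e)$. Now take $s=s^\star$ and sum over the at most $n$ steps:
$$|g_q(e)-g_{s^\star}(e)|\le\sum_{u\ne o}\ \mathbb E_{F\sim\nu_u^{q,e}}\,\mathbb E\,\big|q_u[R_F]-s_u^\star[R_F]\big|.\tag{6}$$

**Charging one edge.** Fix $u$, $F$ and the live edges, and write $R=R_F$. If $R=\emptyset$, the difference in (6) is zero. Otherwise, since both rows lie in the box,
$$\big|q_u[R]-s^\star_u[R]\big|\le\overline s_u[R]-\underline s_u[R]\le\overline s_u[R]\,\min\Big\{1,\sum_{w\in R}\rho_{uw}\Big\}.\tag{7}$$
Call $w$ *wide* if $\rho_{uw}>1/(16n)$.

Suppose first that $R$ has no wide node. Choose $v\in R$ with the largest $\rho_{uv}$, so that $R\subseteq S_{uv}$. Every live path to $o$ inside $F$ lies in $R$, and hence $R_{F\cap S_{uv}}=R$. The right-hand side of (7) is at most
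$$n\rho_{uv}\,\overline s_u[R]=n\,\omega_{uv}\,\overline s_u[R\setminus v].$$

Suppose instead that $R$ has a wide node. Choose a wide $v\in R$ with the shortest live path to $o$ inside $F$. No other node on this path is wide, so the path lies in $S_{uv}$. Thus $v\in R_{F\cap S_{uv}}\subseteq R$. Also $\overline s_{uv}=\omega_{uv}/\rho_{uv}\le16n\,\omega_{uv}$. The right-hand side of (7) is therefore at most
$$\overline s_u[R_{F\cap S_{uv}}]\le16n\,\omega_{uv}\,\overline s_u[R_{F\cap S_{uv}}\setminus v].$$

In both cases,
$$\big|q_u[R]-s^\star_u[R]\big|\le16n\sum_{v\ne u}\omega_{uv}\,\mathbf 1\{v\in R_{F\cap S_{uv}}\}\,\overline s_u[R_{F\cap S_{uv}}\setminus v].$$
Take expectations and substitute into (6). ∎

### B.2 Proof of Lemma 11

Drop the row index $u$, and write $S=S_{uv}$, $\omega=\omega_{uv}$, $\rho=\rho_{uv}$ and $J=J_{uv}(\nu)$. Every $w\in S\setminus v$ has $\rho_w\le1/(16n)$. Hence, for every $B\subseteq S\setminus v$,
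$$\tfrac{15}{16}\,\overline s[B]\le\underline s[B]\le s^\star[B]\le\overline s[B].\tag{8}$$

**Case 1: $\rho>1/2$.** Let $Y=\mathbb E[\mathbf 1\{v\in R_G\}\,s^\star[R_G]]$. By (8), we have $\frac{15}{16}s_v^\star\le Y/J\le s_v^\star$. Therefore
$$|Y/J-s^\star_v|\le\overline s_v/16\le\omega/8.$$

Refine estimates $Y$ by (1) and $J$ by (2), each to within $\gamma/32$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2/\delta'))$ queries suffice for both estimates to succeed with probability $1-\delta'$. It returns $\hat s=\hat Y/\hat J$, or $0$ if $\hat J=0$.

Since $J\ge\gamma/\omega\ge\gamma$, successful estimates satisfy $\hat J\ge J/2$. Using $Y/J\le1$,
$$\Big|\frac{\hat Y}{\hat J}-\frac YJ\Big|\le\frac{|\hat Y-Y|+|\hat J-J|}{\hat J}\le\frac{\gamma}{8J}\le\frac\omega8.$$
The total error is at most $\omega/4$.

**Case 2: $\rho\le1/2$.** Every $w\in S$ has $\rho_w\le\rho$. The domain
$$X=\prod_{w\in S}\big[-\ln\overline s_w,\,-\ln\underline s_w\big]$$
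thus has sides of length at most $2\rho$ and diameter at most $D=2\rho\sqrt n$. It contains $x^\star=(-\ln s^\star_w)_{w\in S}$. The function $\Phi$ in (3) is convex on $X$.

*Curvature.* Let $x\in X$ and $h=x-x^\star$. Between $x(R')$ and $x^\star(R')$, the second derivative of $t\mapsto\exp(-t)$ is at least $\underline s[R']$. This is at least $\underline s[R_G]$, because $R'\subseteq R_G$. Taylor's theorem gives
$$\Phi(x)-\Phi(x^\star)\ge\tfrac12\,\mathbb E\big[\underline s[R_G]\,h(R')^2\big].$$
On the event $v\in R_G$, inequality (8) and $\rho\le1/2$ give $\underline s[R_G]\ge\frac14\overline s_v\,\overline s[R_G\setminus v]$. Restrict to this event, condition on $G$ and the live edges, and apply Lemma 3:
$$\Phi(x)-\Phi(x^\star)\ge\frac{\overline s_vJ}{32n^2}\,h_v^2.\tag{9}$$

*Gradients.* The partial derivatives are
$$\partial_w\Phi(x)=\mathbb E\big[\mathbf 1\{w\in R'\}\,s^\star[R']\big]-\mathbb E\big[\mathbf 1\{w\in R'\}\exp(-x(R'))\big].$$
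Draw fresh $G$ and $W$ and a uniform $w\in S$. With free set $G\setminus W$, estimate the first term by (1) and the second by (2), taking $t=\exp(-x)$ coordinatewise. Put $|S|$ times their difference in coordinate $w$, and zero in the other coordinates. This unbiased gradient costs four queries and has norm at most $L=2n$.

*Optimization.* We use the standard guarantee for projected stochastic gradient descent (Zinkevich, 2003). For a convex function on a convex domain of diameter at most $D$, with unbiased gradients of norm at most $L$ and step size $D/(L\sqrt T)$, the average $\bar x$ of $T$ iterates has expected excess loss at most $DL/\sqrt T$. Here this gives
$$\mathbb E\,\Phi(\bar x)-\Phi(x^\star)\le4\rho n^{3/2}/\sqrt T.$$

Take $T=\lceil2^{26}n^7/\gamma^2\rceil$ and $\tilde s=\exp(-\bar x_v)$. By the mean value theorem, $|\tilde s-s_v^\star|\le\overline s_v|\bar x_v-x_v^\star|$. Using (9), $\rho\,\overline s_v=\omega$ and $J\ge\gamma/\omega$, we obtain
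$$\mathbb E(\tilde s-s^\star_v)^2\le\frac{128\,n^{7/2}\,\omega}{J\sqrt T}\le\frac{128\,n^{7/2}\,\omega^2}{\gamma\sqrt T}\le\frac{\omega^2}{64}.$$
By Markov's inequality, the error exceeds $\omega/4$ with probability at most $1/4$. Refine returns the median of $O(\log(2/\delta'))$ independent runs, which fails with probability at most $\delta'$. ∎

### B.3 Proofs of Corollaries 5 and 6

For Corollary 5, let the planner search all experiments and decline only when no gap reaches $\varepsilon/2$. By Theorem 4, the final box contains $s^\star$ and has all gaps below $\varepsilon$. Every network in it is therefore $\varepsilon$-accurate.

Next, move coordinate $(u,v)$ across its interval while keeping the other coordinates at $s^\star$. On an experiment attaining $I_{uv}$, this changes $g$ by $\omega_{uv}I_{uv}$. Both endpoints lie in the box, so the change is at most $\varepsilon$.

For Corollary 6(a), in each round the planner draws $\lceil\eta^{-1}\ln(2K/\delta)\rceil$ fresh experiments from $\mathcal D$. It estimates their gaps to within $\varepsilon/4$ by simulating the two corners, with total failure probability at most $\delta/2$ over all rounds. It returns an experiment whose estimate is at least $3\varepsilon/4$, and declines if there is none.

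When the estimates succeed, this is a valid planner. If $\Pr_{\mathcal D}(\mathrm{gap}>\varepsilon)>\eta$ in some round, the sample misses all such experiments with probability at most $\delta/(2K)$. A union bound and Theorem 4 prove the claim.

For Corollary 6(b), in each round draw $O((n+\log(K/\delta))/\varepsilon^2)$ live-edge graphs from each corner. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the empirical gaps of all $3^n$ experiments are within $\varepsilon/4$ of the true gaps in every round. An empirical gap is computable in polynomial time. An NP oracle can therefore find an experiment with empirical gap at least $3\varepsilon/4$, or report that none exists. In the latter case all true gaps are at most $\varepsilon$. ∎

## C Proofs for Nondegenerate Networks

### C.1 Proof of Theorem 8

When the estimates succeed, every refined probe has score at least $\gamma$. The argument of Section 5.3 then applies. It gives the query and time bounds, and shows that with probability $1-\delta$ the stopping rule is reached with $s^\star$ in the box.

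Let $\nu_u^\circ$ be the point mass at $V\setminus u$. At termination, $\omega_{uv}J_{uv}(\nu_u^\circ)\le3\gamma$ for every edge. By (4), we have $\overline s_u[B]\ge\alpha$ for every $B\subseteq V\setminus u$. Since $R_G$ increases with $G$, every law $\nu$ satisfies
$$J_{uv}(\nu)\le\Pr(v\in R_{S_{uv}})\le J_{uv}(\nu_u^\circ)/\alpha.$$
By Lemma 10, every network in the box has error at most $48n^3\gamma/\alpha\le\varepsilon$ on every experiment. ∎

### C.2 Proof of Theorem 9

The second stage below follows the treatment of misspecified linear models by Lattimore et al. (2020).

First apply Corollary 5 with failure probability $\delta/2$ and accuracy $\varepsilon_0=\iota\sqrt{\varepsilon/(8n^5)}$. This costs $\tilde O(n^{20}/(\iota^2\varepsilon))$ queries. Choose $q$ in the box with $q_{uv}=1$ outside $E$, and put $\Delta=s^\star-q$. Then $\|\Delta\|_1\le n^2\varepsilon_0/\iota$.

Let $\phi(e)\in\mathbb R^E$ be the gradient of $g_s(e)$ at $s=q$ in the coordinates of $E$. The function $g_s(e)$ is affine in each coordinate and takes values in $[0,1]$, so its second derivatives are at most $2$ in absolute value. Hence
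$$g_{s^\star}(e)=g_q(e)+\phi(e)^\top\Delta+r(e),\qquad |r(e)|\le\|\Delta\|_1^2\le\frac{\varepsilon}{8n}.$$

Work in the span of the vectors $\phi(e)$, which has dimension $d\le|E|\le n^2$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution $\lambda$ on experiments such that $\Lambda=\mathbb E_\lambda[\phi\phi^\top]$ is invertible on this span and $\phi(e)^\top\Lambda^{-1}\phi(e)\le d$ for all $e$.

Draw $e'\sim\lambda$, query it to obtain a bit $B$, and define for every $e$
$$Z_e=\phi(e)^\top\Lambda^{-1}\phi(e')\,\big(B-g_q(e')\big).$$
Then $|Z_e|\le d$ and $\mathbb EZ_e^2\le d$. By the Cauchy–Schwarz inequality,
$$\big|g_q(e)+\mathbb EZ_e-g_{s^\star}(e)\big|\le(1+\sqrt d)\max_{e'}|r(e')|\le\varepsilon/4.$$

By Bernstein's inequality and a union bound, $O(d(n+\log(1/\delta))/\varepsilon^2)$ independent draws estimate all $3^n$ means $\mathbb EZ_e$ to within $\varepsilon/4$, with probability $1-\delta/2$. This gives a function $\hat g$ that is uniformly within $\varepsilon/2$ of $g_{s^\star}$. Output any network whose predictions are uniformly within $\varepsilon/2$ of $\hat g$. Such a network exists because $s^\star$ qualifies. ∎

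## D Proof of the Lower Bound

*Proof of Theorem 7.* Let $m=\lfloor(n-1)/2\rfloor$ and $\kappa=256\varepsilon\sqrt m\le1/2$. Take $m$ *sources* and $m$ *relays*, and give each relay an always-live edge to $o$. For a sign matrix $\sigma\in\{\pm1\}^{m\times m}$, give the edge from source $u$ to relay $v$ the miss probability
$$s_{uv}=\exp\big(-(1+\kappa\sigma_{uv})/m^2\big).$$
All other edges are absent. Each edge that is present has importance $1$: activate its tail, and free only its head and $o$.

An experiment can depend on $\sigma$ only if $o$ is free and no relay is activated. In that case, let $A$ be the set of activated sources, $B$ the set of free relays, and $k=|A||B|$. Write $\sigma(A\times B)$ for the sum of the entries in that block. Then
$$g_\sigma(e)=\exp(-t),\qquad t=\frac{k+\kappa\,\sigma(A\times B)}{m^2}\in\Big[\frac{k}{2m^2},\frac32\Big].$$

**An accurate learner recovers most signs.** Given the learner's output, choose any $\hat\sigma$ whose predictions are uniformly within $\varepsilon$ of it. If there is none, choose $\hat\sigma$ arbitrarily.

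When the learner succeeds, $|g_\sigma-g_{\hat\sigma}|\le2\varepsilon$ everywhere, so the corresponding values of $t$ differ by at most $2\exp(3/2)\varepsilon\le9\varepsilon$. With $M=\sigma-\hat\sigma$, this gives
$$\max_{A,B}|M(A\times B)|\le9\varepsilon m^2/\kappa.$$

Let $d_H$ be the Hamming distance between $\sigma$ and $\hat\sigma$. For a uniform sign vector $b$, Khintchine's inequality gives $\mathbb E|\langle z,b\rangle|\ge\|z\|_2/\sqrt3$. Splitting a signed sum into four blocks, we obtain
$$\max_{A,B}|M(A\times B)|\ge\frac14\max_{a,b\in\{\pm1\}^m}a^\top Mb\ge\frac1{4\sqrt3}\sum_u\|M_u\|_2\ge\frac{d_H}{2\sqrt{3m}}.$$
On success, therefore, $d_H\le18\sqrt3\,m^2/256\le m^2/8$. Success has probability at least $2/3$, so
$$\mathbb E\,d_H\le\tfrac23\cdot\tfrac18m^2+\tfrac13m^2=\tfrac5{12}m^2.\tag{10}$$

**Each query carries little information.** Flipping one sign changes the law of a query only if that edge lies in $A\times B$. In that case it changes $g$ by at most $2\kappa/m^2$. Throughout the range of $t$ above,
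$$g(1-g)\ge\frac15\cdot\frac t2\ge\frac{k}{20m^2}.$$
The divergence between Bernoulli laws with means $g$ and $g'$ is at most $(g-g')^2/(g'(1-g'))$. Hence each of the $k$ relevant flips has divergence at most $80\kappa^2/(km^2)$.

Let $P_\sigma$ be the law of the transcript of $T$ queries, and let $\sigma^{uv}$ be $\sigma$ with entry $(u,v)$ flipped. The chain rule gives
$$\sum_{u,v}\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^{uv}})\le80\kappa^2T/m^2.$$

Suppose $T\le m^4/(4000\kappa^2)$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^{uv}})$ over the $m^2$ edges is at most $1/10$. For uniform $\sigma$, applying the two-point testing bound to each sign gives
$$\mathbb E\,d_H\ge\tfrac12\big(1-\tfrac1{10}\big)m^2>\tfrac5{12}m^2.$$
This contradicts (10). Therefore $T>m^4/(4000\kappa^2)=\Omega(n^3/\varepsilon^2)$. ∎
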